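\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}[theo]{Problem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{deli}[theo]{Delineation}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\ubd}{\overline{\dim}_B}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tub}{tub}
\DeclareMathOperator{\Lay}{Lay}

\begin{document}
\title[The second term in Zador's theorem]{The second term in Zador's theorem for fractal domains and condensation measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $r\in(0,\infty)$, and let $V_{n,r}$ be the $n$th quantization error of an absolutely continuous, compactly supported probability measure on the Euclidean space $\R^d$. Zador's theorem says that $n^{r/d}V_{n,r}$ converges. We study the remainder, in every dimension. To each bounded Borel set $\Om$ of positive volume we attach a boundary dimension $\beta\in[d-1,d]$, which is the upper box dimension of $\partial\Om$ under a two-sided density condition. For the uniform distribution on $\Om$ the remainder is $O(n^{\beta/d-1+\eps})$. If $\beta>d-1$, this exponent is attained by $\Om$ or by its complement in a convex body. We then consider self-similar condensation systems $(\{S_j\},(p_j),\nu)$ with a strong open set condition, where $\nu$ is uniform on an open set whose boundary has upper box dimension below an explicit exponent $D<d$ of the system. Their remainder is $n^{D/d-1}(\psi(\log n)+o(1))$, with $\psi$ constant in the non-arithmetic case and periodic otherwise. For strongly separated arithmetic systems, $\psi$ is not constant if the open set is an interval, or if it is a Lipschitz domain and $D>d-\frac12$. For the Koch snowflake and its asymmetric variants the same expansion holds, and $\psi$ has positive mean.
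\end{abstract}
\maketitle

\section{Introduction}

Quantization asks how well a probability distribution can be represented by $n$ points. The question comes from signal processing, and its mathematical theory is set out in \cite{GL1,LP}. The quantization dimension and the quantization coefficient describe the leading term of the error. This paper is about the term that comes next.

Fix $d\ge1$ and $r\in(0,\infty)$, and put $q=d/(d+r)$. We write $\rho$ for the Euclidean distance, $B(x,s)$ for an open ball, and $|A|$ for the Lebesgue measure of a set $A$. The \emph{$n$th quantization error} of a probability measure $P$ on $\R^d$ is
\[V_{n,r}(P)=\inf\Big\{\int\rho(x,\alpha)^r\,dP(x):\ \alpha\subset\R^d,\ 1\le\card\alpha\le n\Big\}.\]
Suppose that $P$ has compact support and a density $f$. Zador's theorem (\cite{Za,BW}, \cite[Theorem~6.2]{GL1}, and \cite{LP} for all $r>0$) states that
\[n^{r/d}V_{n,r}(P)\to Q_r(P):=J\Big(\int f^q\,dx\Big)^{1/q},\]
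where $J\in(0,\infty)$ depends only on $d$ and $r$. We define the \emph{remainder} $E_n(P)=o(n)$ and the \emph{remainder exponent} $\delta_r(P)$ by
\[n^{r/d}V_{n,r}(P)=Q_r(P)\Big(1+\frac{E_n(P)}n\Big),\qquad
\delta_r(P)=\inf\{\sigma\ge-d:\ E_n(P)=O(n^{\sigma/d})\}.\]
For the uniform distribution on a set $\Om$ we write $E_n(\Om)$ and $\delta_r(\Om)$.

Let $S_1,\dots,S_N$, $N\ge2$, be contractive similitudes of $\R^d$ with ratios $s_j$ and attractor $K_\emptyset$. Let $(p_0,\dots,p_N)$ be a positive probability vector and $\nu$ a compactly supported probability measure. The \emph{condensation measure} of this system is the probability measure $\mu$ with
\[\mu=p_0\nu+\sum_{j=1}^Np_j\,\mu\circ S_j^{-1}.\]
Denote its support by $K$. The \emph{strong separation condition} (SSC) means that $\operatorname{supp}\nu$ and the sets $S_jK$ are pairwise disjoint. Define $w_j$, $\theta$, $\kappa_r$ and $D$ by
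\[w_j=p_js_j^r,\qquad\sum_{j=1}^Nw_j^\theta=1,\qquad\theta=\frac{\kappa_r}{r+\kappa_r},\qquad D=(d+r)\theta.\]
The system is \emph{arithmetic with span $h>0$} if the numbers $\log w_j$ generate the group $h\mathbb Z$.

For several classes of measures $\nu$, under separation, the quantization dimension of $\mu$ is the larger of $\kappa_r$ and that of $\nu$; see \cite{Zh,PRV,DRV2}. Dubey, Roychowdhury and Verma \cite{DRV1} looked for oscillations of the normalized error in two examples. Their second example has $d=1$, $r=2$ and
\begin{equation}\label{eq:ex}
S_1x=\tfrac x5,\quad S_2x=\tfrac{x+4}5,\quad p_0=p_1=p_2=\tfrac13,\quad \nu\text{ uniform on }[\tfrac25,\tfrac35].
\end{equation}
They state that $n^2V_{n,2}(\mu)$ does not converge, and that it tends to $1/129$ along a subsequence. This needs correction. The measure $\mu$ is absolutely continuous, so by Zador's theorem the limit exists. It equals $\frac1{12}(75^{1/3}-2)^{-3}$, which is less than $1/129$. We shall see that the expected oscillation is present one order lower, where its size is governed by $\kappa_r$. Since the uniform distribution on the region under the Koch curve is also a condensation measure, the example leads to a general question.

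\begin{prob}
Which property of a set determines the rate of convergence in Zador's theorem? When the set or the density is self-similar, is there a second term?
\end{prob}

For Weyl's law this is Berry's question \cite{Be}. Brossard and Carmona \cite{BrC} showed that the Hausdorff dimension of the boundary is not the answer. Lapidus \cite{L} bounded the remainder using the box dimension. Renewal theory gives second terms for the eigenvalues of certain disconnected self-similar domains \cite{LV}, and the heat content of the snowflake is treated in \cite{FLV}. A measure-theoretic size of the boundary appears in the Kuznecov formulas of Hu and Xi \cite{HX}. In quantization, boundary errors for planar polygons are estimated in \cite{BC}, and Gruber \cite{G1} bounded the remainder in the related problem of approximating smooth convex bodies. For non-arithmetic self-similar measures with the open set condition, the first term is found in \cite{GL2}. We know of no earlier second-order result on quantization for domains with fractal boundary.

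The dimension that answers the first question is the following one.

\begin{defi}
Let $\Om$ be a bounded Borel set with $|\Om|>0$. For a dyadic cube $T$ of side $\ell(T)\le1$, let $3T$ be the concentric cube of side $3\ell(T)$, and put
\[m(T)=\min\{|3T\cap\Om|,\ |3T\setminus\Om|\}.\]
Let $M_\Om(L)$ be the number of these cubes with $\ell(T)^rm(T)\ge L^{-d-r}$. The \emph{boundary dimension of order $r$} is
\[\beta_r(\Om)=\max\Big\{d-1,\ \limsup_{L\to\infty}\frac{\log(1+M_\Om(L))}{\log L}\Big\}.\]
\end{defi}

\begin{deli}
Section~\ref{s:pre} contains the tools. In Section~\ref{s:set} we prove that
\[\max\{d-1,\ \delta_r(\Om),\ \delta_r(W\setminus\Om)\}=\beta_r(\Om)\]
for every convex body $W$ and every Borel set $\Om\subset W$ with $0<|\Om|<|W|$ (Theorem~\ref{t:berry}). No regularity of $\Om$ is assumed, and for lattice tiles the complement can be omitted.

In Section~\ref{s:cond} we assume a strong open set condition, which allows the pieces to touch. If $\nu$ is uniform on an open set whose boundary has upper box dimension less than $D$, we prove that
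\[V_{n,r}(\mu)=Q_r(\mu)\,n^{-r/d}\Big(1+n^{D/d-1}\big(\psi(\log n)+o(1)\big)\Big),\]
where $\psi$ is constant in the non-arithmetic case and periodic otherwise (Theorem~\ref{t:two}). If the system is also arithmetic, satisfies the SSC, and has $2D>d+\delta_r(\nu)$, then $\psi$ is not constant (Theorem~\ref{t:osc}). This covers \eqref{eq:ex}.

In Section~\ref{s:dom} we divide a convex set self-similarly into two parts with an interface of dimension in $(d-1,d)$, and show that $\psi$ has positive mean for at least one part. For snowflake domains we obtain the expansion with a positive mean. None of the proofs needs the value of $J$ or the shape of the optimal cells.
\end{deli}

Several ideas are borrowed. Penalizing the number of points is standard \cite{GLL,BC}. Lemma~\ref{l:loc} is a form of the Delone property of optimal sets \cite{G2}, and cutting and pasting is the usual method for subadditive Euclidean functionals \cite{Y}. The adaptive cubes behind $M_\Om$ go back to Birman and Solomjak \cite{BS}, and they are used for the quantization dimension in \cite{KNZ}. Our renewal argument follows \cite{La,LV}. The main new step is Proposition~\ref{p:conv}. It shows that quantizing the two sides of a rough boundary separately has a definite cost, because Voronoi cells have flat faces.

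\section{Preliminaries}\label{s:pre}

The letters $c,C$ denote positive constants that may depend on $d$, $r$ and the fixed sets or system, but not on $n$ or the scale. A \emph{$1$-net} of a set is a maximal $1$-separated subset of it. For a word $\omega$ over $\{1,\dots,N\}$, we write $S_\omega$ for the composition and $s_\omega,p_\omega,w_\omega$ for the products along $\omega$.

Let $m\ne0$ be a finite measure with compact support. The \emph{cost} of a finite nonempty set $\alpha$ for $m$ is $\card\alpha+\int\rho(x,\alpha)^r\,dm$. Let $G(m)$ be the least cost, and let $G(0)=0$. A \emph{minimizer} exists, and by projection it can be taken inside any closed convex set that carries $m$. The functional $G$ is monotone and subadditive, and
\[G(m\circ S^{-1})=G(s^rm)\]
for a similitude $S$ of ratio $s$. If $m$ has density $f$, put
\[Z(m)=g\int f^q\,dx,\qquad g=\Big(1+\frac dr\Big)\Big(\frac{rJ}d\Big)^q,\qquad H(m)=G(m)-Z(m).\]
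The functional $Z$ scales like $G$, and it is additive on mutually singular measures. We identify a bounded Borel set with Lebesgue measure on it. Thus $Z(A)=g|A|$, and $G(L\Om)=G(tP)$ when $P$ is uniform on $\Om$ and $t=L^{d+r}|\Om|$.

\begin{lemma}\label{l:loc}
Let $\alpha$ be a minimizer for $m$, and let $C_0=4^r/(3^r-1)$.
\begin{itemize}
\item[(i)] If $s^rm(B(x,s/4))>C_0$, then $\alpha$ meets $B(x,s)$.
\item[(ii)] If $m$ is at most Lebesgue measure, then $\alpha$ has at most $C(d)$ points in any unit ball.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise, adding $x$ lowers the integral by at least $((3s/4)^r-(s/4)^r)\,m(B(x,s/4))>1$.

(ii) Replace $\alpha\cap B(x,1)$ by a $1$-net $F$ of $\overline{B(x,2)}$. Let $y\notin B(x,2)$ and $a\in B(x,1)$. The segment $[y,a]$ meets $\partial B(x,2)$ at a point $y'$, and $\rho(y,F)\le|y-y'|+1\le|y-a|$. So the integral increases by at most $|B(x,2)|$. By minimality, $\card(\alpha\cap B(x,1))\le\card F+|B(x,2)|$.
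\end{proof}

In the next two lemmas, $P$ and $\nu$ are absolutely continuous probability measures with compact support. Put
\[x_P(t)=\big(rQ_r(P)t/d\big)^q=(1-q)Z(tP),\qquad t_n=\frac{d\,n^{1/q}}{rQ_r(P)},\]
so that $x_P(t_n)=n$. We have $G(tP)=\min_n(tV_{n,r}(P)+n)$. Substituting the definition of $E_n$ gives
\begin{equation}\label{eq:leg}
tV_{n,r}(P)+n-Z(tP)=x_P(t)\chi(y)+\tfrac dr\,y^{-1/q}E_n(P),\qquad y=n/x_P(t),
\end{equation}
where $\chi(y)=\frac dr(y^{-r/d}-1)+y-1$. Note that $\chi(1)=\chi'(1)=0$ and $\chi''>0$.

\begin{lemma}\label{l:leg}
We have $H(t_nP)\le\frac drE_n(P)$, and $H(tP)=o(t^q)$ as $t\to\infty$. Let $k_t$ be the cardinality of a minimizer for $tP$. If $\sigma>\delta_r(P)$, then
\[H(tP)=O\big(t^{\frac\sigma{d+r}}\big),\qquad k_t-x_P(t)=O\big(t^{\frac{d+\sigma}{2(d+r)}}\big).\]
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:leg} at $t=t_n$. Write $x=x_P(t)$. Taking $n=\lceil x\rceil$ gives $G(tP)\le(1+o(1))Z(tP)=o(t)$, so $k_t\to\infty$. By Zador's theorem,
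\[G(tP)=(1+o(1))\big(Z(tP)+x\chi(k_t/x)\big).\]
Hence $k_t/x\to1$ and $H(tP)=o(t^q)$. Now \eqref{eq:leg}, with $n=k_t$ and then with $n=\lceil x\rceil$, gives
\[c(k_t-x)^2/x-Cx^{\sigma/d}\le H(tP)\le Cx^{-1}+Cx^{\sigma/d}.\]
Both estimates follow, because $\sigma\ge-d$.
\end{proof}

The next lemma turns an expansion of $G$ into an expansion valid for every $n$.

\begin{lemma}\label{l:inv}
Let $0<\theta<q$, and suppose that $H(tP)=t^\theta(\Psi(\log t)+o(1))$, with $\Psi$ bounded and uniformly continuous. Suppose also that $P=p\nu+P'$, where $0<p<1$, $P'\ge0$, $\delta_r(\nu)<(d+r)\theta$, and
\[G(tp\nu)+G(tP')=G(tP)+o(t^\theta).\]
Then $\frac drE_n(P)=t_n^\theta(\Psi(\log t_n)+o(1))$.
\end{lemma}

\begin{proof}
The lower bound is in Lemma~\ref{l:leg}. Let $t=t_n$. Take minimizers for $tp\nu$ and $tP'$, with $k$ and $k'$ points, and put $j=k+k'$. Then $tV_{j,r}(P)+j\le G(tP)+o(t^\theta)$. For real $v$,
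\[G(te^vP)\le e^v\big(tV_{j,r}(P)+j\big)-(e^v-1)j.\]
If $v\to0$ as $t\to\infty$, then $e^vH(tP)-H(te^vP)=o(t^\theta)$. Moreover,
\[e^vZ(tP)-Z(te^vP)=n\,\frac{e^v-e^{qv}}{1-q}=n\big(e^v-1+O(v^2)\big).\]
Therefore $(e^v-1)(j-n)\le Cv^2t^q+o(t^\theta)$. Taking $v=\pm\eps t^{(\theta-q)/2}$, with $\eps$ arbitrarily small, we get $j-n=o(t^{(q+\theta)/2})$.

Put $k''=n-k'=k-(j-n)$. By Lemma~\ref{l:leg} for $\nu$, we have $k''-x_\nu(tp)=o(t^{(q+\theta)/2})$ and $H(tp\nu)=o(t^\theta)$. So \eqref{eq:leg} for $\nu$ gives
\[tpV_{k'',r}(\nu)+k''=G(tp\nu)+o(t^\theta).\]
An optimal set of $k''$-means for $\nu$, together with the minimizer for $tP'$, has at most $n$ points. Hence $tV_{n,r}(P)+n\le G(tP)+o(t^\theta)$. By \eqref{eq:leg}, this is the upper bound.
\end{proof}

Finally we state the renewal theorem in the form we need. Put $\tau_j=-\log w_j$ and $\bar\tau=\sum_jw_j^\theta\tau_j$.

\begin{lemma}[see {\cite[Chapter~7]{F}, \cite{LV}, \cite[Chapter~XIII]{Fe}}]\label{l:ren}
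Let $y:\R\to\R$ tend to $0$ at $-\infty$. Suppose that $z(u)=y(u)-\sum_jw_j^\theta y(u-\tau_j)$ satisfies $|z(u)|\le Ce^{-c|u|}$.
\begin{itemize}
\item[(i)] In the non-arithmetic case, if $z$ is continuous, then $y(u)\to\bar\tau^{-1}\int_\R z$ as $u\to\infty$.
\item[(ii)] In the arithmetic case, $a_k:=e^{-\theta kh}\card\{\omega:w_\omega=e^{-kh}\}\to h/\bar\tau$. Since $y(u)=\sum_{k\ge0}a_kz(u-kh)$, it follows that $y(u)-\frac h{\bar\tau}\sum_{k\in\mathbb Z}z(u+kh)\to0$ as $u\to\infty$.
\end{itemize}
\end{lemma}

\section{Quantization for the uniform distribution on a bounded set}\label{s:set}

Throughout this section, $\Om$ is a bounded Borel set with $|\Om|>0$.

\begin{remark}\label{r:box}
A cube counted by $M_\Om(L)$ has side at least $c/L$, and its triple meets $\partial\Om$. So $M_\Om(L)=O(L^b)$ if $b>0$ and $\partial\Om$ can be covered by $O(\eps^{-b})$ balls of radius $\eps$. Projecting onto a hyperplane shows that $\ubd\partial\Om\ge d-1$. Hence $\beta_r(\Om)\le\ubd\partial\Om$. Equality holds if
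\[\min\{|B(x,s)\cap\Om|,\ |B(x,s)\setminus\Om|\}\ge cs^d\qquad(x\in\partial\Om,\ 0<s\le1),\]
because then $m(T)\ge c\,\ell(T)^d$ whenever $T$ meets $\partial\Om$.

In general the two dimensions differ. Let $\Om=\bigcup_{j\ge1}B(x_j,2^{-j-3})$, with $(x_j)$ dense in the unit cube. Then $|\partial\Om|>0$. But the triple of a counted cube must meet one of the first $C\log L$ spheres, so $\beta_r(\Om)=d-1$.
\end{remark}

\subsection{Essential lemmas and propositions}

Let $\tub(A)$ be the volume of the $1$-neighbourhood of $\partial A$. The constants in the first lemma depend only on $d$ and $r$.

\begin{lemma}\label{l:tube}
Let $X$ be a closed cube of side at least $1$, and let $\Lambda\subset X$ be a minimizer for $X$. For each Borel set $A\subset X$ there is a set $\Lambda_A$, with $\Lambda\cap A\subset\Lambda_A\subset\Lambda$, whose cost for $A$ is at most $G(A)+C\tub(A)$, and which satisfies
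\[\card(\Lambda_A\setminus A)\le C\tub(A),\qquad c|A|\le\card\Lambda_A\le C(|A|+\tub(A)).\]
Moreover, $|H(A)|\le C\tub(A)$ for every bounded Borel set $A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:loc}, we have $\rho(\cdot,\Lambda)\le R_1=R_1(d,r)$ on $X$, and $\Lambda$ has boundedly many points in each unit ball. Let $\Lambda_A$ consist of the points of $\Lambda$ within $R_1$ of $A$. Those outside $A$ are within $R_1$ of $\partial A$, and the cardinality bounds follow.

Define the measure $e(A)=\card(\Lambda\cap A)+\int_{A\cap X}\rho(x,\Lambda)^r\,dx$. The cost of $\Lambda_A$ for $A$, and hence $G(A)$, is at most $e(A)+C\tub(A)$. In the same way, $G(X\setminus A)\le e(X\setminus A)+C\tub(A)$. On the other hand, $e(X)=G(X)\le G(A)+G(X\setminus A)$. Therefore
\[|G(A)-e(A)|\le C\tub(A),\]
which gives the bound on the cost.

For the last assertion, average this inequality over the translates $A+x\subset X$, and let the side of $X$ tend to infinity. We have $\int_{\R^d}e(A+x)\,dx=|A|G(X)$. The translates not contained in $X$ contribute $o(|X|)$ to this integral, and $G(X)/|X|\to g$ by Lemma~\ref{l:leg}.
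\end{proof}

\begin{prop}\label{p:dir}
For all $n$ we have $|E_n(\Om)|\le C\big(1+M_\Om(Cn^{1/d})\big)$.
\end{prop}

\begin{proof}
\emph{Step 1: a set with a small boundary.} Let $L>2$ and $M\ge1+M_\Om(L)$. Starting from the unit dyadic cubes, subdivide a cube into its $2^d$ children whenever it is counted by $M_\Om(L)$. The resulting \emph{leaves} partition $\R^d$, and they satisfy
\[\ell(T)\ge c/L,\qquad\ell(T)^rm(T)<L^{-d-r}.\]
Call a leaf \emph{relevant} if it lies in a unit dyadic cube whose triple meets $\Om$. There are at most $CM$ relevant leaves. Call a leaf \emph{full} if $|3T\setminus\Om|<|3T\cap\Om|$, and let $A_L$ be the union of the full leaves, dilated by $L$.

Each dilated leaf $LT$ meets $A_L\triangle L\Om$ in volume at most $L^dm(T)<(L\ell(T))^{-r}$, and only relevant leaves contribute. So $|A_L\triangle L\Om|\le CM$. Also, the set $F_L$ of centres of the dilated relevant leaves has cost at most $CM$ for $A_L\triangle L\Om$.

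Suppose that a full leaf touches a leaf that is not full. The smaller of the two, $T'$, lies in the triples of both. Hence
\[|T'|=|T'\cap\Om|+|T'\setminus\Om|\le2\ell(T')^{-r}L^{-d-r},\]
and so $L\ell(T')\le2$. In particular $\ell(T')<1$, so $T'$ is relevant. Thus $\partial A_L$ is covered by $CM$ cubes of side at most $2$, and $\tub(A_L)\le CM$. By Lemma~\ref{l:tube} and subadditivity, $|H(L\Om)|\le CM$. Lemma~\ref{l:leg} now gives the required lower bound for $E_n(\Om)$.

\emph{Step 2: prescribing the number of points.} Let $L$ range over an interval $[L_1,L_2]\subset(2,\infty)$, and put $M=1+M_\Om(L_2)$. Fix one cube $X$ containing all the sets $A_L$, and one minimizer $\Lambda\subset X$. The set $\gamma_L=\Lambda_{A_L}\cup F_L$ has cost at most $g|L\Om|+CM$ for $L\Om$, and
\[c_1L^d-C_1M\le\card\gamma_L\le C_1(L^d+M),\]
with constants independent of the interval. For large $n$, choose $L_1^d=n/(2C_1)$ and $L_2^d=2n/c_1$. If $M>n/(2C_1)$, the assertion follows from $E_n=o(n)$. Otherwise $\card\gamma_{L_1}\le n<\card\gamma_{L_2}$.

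Dilation is continuous in $L^1$, so $|L\Om\triangle L'\Om|\le1$ when $|L-L'|$ is small enough. The set $A_L\triangle A_{L'}$ then has volume and $\tub$ at most $CM$, so it contains at most $CM$ points of $\Lambda$. Hence $|\card\gamma_L-\card\gamma_{L'}|\le CM$. It follows that some $L\in[L_1,L_2]$ satisfies $n-CM\le\card\gamma_L\le n$. For $t=L^{d+r}|\Om|$, the left side of \eqref{eq:leg} is then at most $CM$. Since $\chi\ge0$ and $y\le C$, we obtain $E_n(\Om)\le CM$.
\end{proof}

For the converse, let $W$ be a convex body, that is, a compact convex set with nonempty interior. Assume that $\Om\subset W$ and $|\Om|<|W|$, and put
\[\Gamma(L)=\big[G(L\Om)+G(L(W\setminus\Om))-G(LW)\big]+L^{d-1}.\]
The bracket is nonnegative. By Lemma~\ref{l:tube},
\begin{equation}\label{eq:gam}
\Gamma(L)=H(L\Om)+H(L(W\setminus\Om))+O(L^{d-1}).
\end{equation}

\begin{prop}\label{p:conv}
There are $R\ge3$ and $\eta\in(0,\frac12)$ with the following property. Let $\mathcal N(\eps)$ be the largest number of disjoint balls $B$ of radius $\eps$ with $\min\{|B\cap\Om|,|B\setminus\Om|\}\ge\eta|B|$. Then, for $L\ge2$ and $\lambda\ge1$,
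\begin{align}
\mathcal N\big(2R/(\lambda L)\big)&\le C\lambda^{d-1}\mathcal N(2R/L)+C_\lambda\Gamma(L),\label{eq:rec}\\
M_\Om(L)&\le C\big(\mathcal N(2R/L)+\Gamma(L)\big)\log L,\label{eq:M}
\end{align}
where $C$ does not depend on $\lambda$. Consequently, if $\sigma>d-1$ and $\Gamma(L)=O(L^\sigma)$, then $\beta_r(\Om)\le\sigma$.
\end{prop}

\begin{proof}
Write $X=LW$, $A=L\Om$, $A'=X\setminus A$ and $\Gamma=\Gamma(L)$. Let $\alpha,\alpha'\subset X$ be minimizers for $A,A'$. Put $u=\rho(\cdot,\alpha)$, $v=\rho(\cdot,\alpha')$ and
\[I(B)=\int_{B\cap A}(u^r-v^r)_+\,dx+\int_{B\cap A'}(v^r-u^r)_+\,dx.\]
Let $\gamma$ be the family formed by $\alpha$ and $\alpha'$, with common points counted twice. Its cost for $X$ is $G(A)+G(A')-I(X)$. Hence $I(X)\le\Gamma$, and no change of $\gamma$ can lower its cost by more than $\Gamma$.

\emph{Step 1: $\gamma$ is regular away from $C\Gamma$ points.} By convexity, $|B(x,1)\cap X|\ge c_W>0$ for $x\in X$. Choose $R\ge3$ with $c_W((R-1)^r-1)\ge2$. Then choose $c_0\in(0,1)$ with
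\[|B(0,R)|\sup_{0\le s\le R}\big((s+c_0)^r-s^r\big)\le\tfrac12.\]
Add to $\gamma$ a maximal $R$-separated subset of $\{x\in X:\min(u,v)\ge R\}$. Each added point lowers the cost by at least $1$, and every point of $X$ is now within $R$ of the family. Next pass to a maximal $c_0$-separated subfamily. This raises the integral by at most $\frac12$ per deleted point, so it lowers the cost by at least $\frac12$ per deleted point. Thus at most $2\Gamma$ points are added or deleted. Let $Y_0$ consist of these points and a $1$-net of $\partial X$.

Let $a\in\gamma$ satisfy $\rho(a,Y_0)>2$. Then $B(a,1)\subset X$, and all other members of $\gamma$ are at distance at least $c_0$ from $a$. Call such a point of $\alpha$ \emph{misplaced} if $A$ fills less than half of $B(a,c_0/4)$. Define misplaced points of $\alpha'$ in the same way, using $A'$. The balls $B(a,c_0/4)$ about misplaced points are disjoint, and each has $I\ge c$. Let $Y$ be $Y_0$ together with the misplaced points. Then $\card Y\le C\Gamma$, and
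\[\min(u(x),v(x))<R\quad\text{if }x\in X\text{ and }\rho(x,Y)\ge R.\]

\emph{Step 2: the interface is piecewise flat.} Put
\[\Sigma=\{x\in X:\ u(x)=v(x),\ \rho(x,Y)\ge4R\},\qquad\eta=\tfrac12\big(c_0/(8R)\big)^d.\]
Let $x\in\Sigma$. Its nearest points $a\in\alpha$ and $a'\in\alpha'$ lie in $B(x,R)$. They are not misplaced, and each is at distance at least $c_0$ from the rest of $\gamma$. So both $A$ and $A'$ fill at least the fraction $\eta$ of $B(x,2R)$. Taking a maximal disjoint family of such balls, we cover $\Sigma$ by at most $\mathcal N(2R/L)$ balls of radius $4R$. In each of them $\Sigma$ lies in at most $C$ hyperplanes, namely the bisectors of the possible pairs $a,a'$.

\emph{Step 3: mixing away from the interface is costly.} Put $\varphi(s)=s$ for $s\le1$ and $\varphi(s)=s^r$ for $s\ge1$. Let $B=B(x,s)$ meet $A$, with $\rho(x,\Sigma)>4s$ and $\rho(x,Y)>4s+4R$. We claim that
\begin{equation}\label{eq:mix}
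I(B)\ge c\,\varphi(s)\min\{|B\cap A|,|B\setminus A|\}.
\end{equation}
The ball $\overline{B(x,4s)}$ lies in $X$, and $u\ne v$ on it. By symmetry, assume that $u<v$ there. Let $y\in B$. Then $u(y)<R$ and $v(y)\ge3s$. It suffices to show that $v(y)^r-u(y)^r\ge c\varphi(s)$. This is clear if $s\ge R$, and also if $s<R$ and $v(y)>2R$.

In the remaining case, let $a'\in\alpha'$ be nearest to $y$. Since $\rho(a',Y)>2R$, we have $\rho(a',\alpha)\ge c_0$. In particular $c_0/2\le v(y)\le2R$. Put $\vartheta=3s/v(y)\le1$ and $y'=y+\vartheta(a'-y)$, and let $b\in\alpha$ be nearest to $y'$. The function $z\mapsto|z-b|^2-|z-a'|^2$ is affine. It is at least $u(y)^2-v(y)^2$ at $y$ and at least $c_0^2$ at $a'$. It is negative at $y'$, because $u(y')<v(y')$. Therefore
\[v(y)^2-u(y)^2\ge\vartheta c_0^2\ge cs.\]
Finally, $v^r-u^r\ge\min(1,r/2)\,v^{r-2}(v^2-u^2)$. This proves \eqref{eq:mix}.

\emph{Step 4: counting.} Let $\mathcal B$ be a disjoint family of balls of radius $s$, each with $\min\{|B\cap A|,|B\setminus A|\}\ge\xi>0$. Count those near $\Sigma$ by Step 2, those near $Y$ by Step 1, and the others by \eqref{eq:mix}. This gives
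\[\card\mathcal B\le C(1+s^{1-d})\,\mathcal N(2R/L)+C\Big(1+s^{-d}+\frac1{\varphi(s)\xi}\Big)\Gamma.\]
The choice $s=2R/\lambda$, $\xi=\eta|B(0,s)|$ proves \eqref{eq:rec}.

Now consider the cubes of one side length $\ell$ that are counted by $M_\Om(L)$. After dilation, their triples lie in concentric balls of radius $s=2\sqrt d\,L\ell\ge c$, and a fixed proportion of these balls are disjoint. We may take $\xi=(L\ell)^{-r}$, so that $\varphi(s)\xi\ge c$. There are at most $C\log L$ side lengths, and \eqref{eq:M} follows.

For the last assertion, choose $\lambda>1$ with $C\lambda^{d-1}\le\lambda^\sigma/2$. The function $f(L)=L^{-\sigma}\mathcal N(2R/L)$ is bounded on $[2,2\lambda]$ and satisfies $f(\lambda L)\le\frac12f(L)+C'$. So it is bounded, and \eqref{eq:M} gives $M_\Om(L)=O(L^\sigma\log L)$.
\end{proof}

\subsection{Asymptotics for the $n$th quantization error}

\begin{theo}\label{t:berry}
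Let $\Om\subset\R^d$ be a bounded Borel set with $|\Om|>0$.
\begin{itemize}
\item[(i)] We have $\delta_r(\Om)\le\beta_r(\Om)\le\ubd\partial\Om$. If $b>0$ and $\partial\Om$ can be covered by $O(\eps^{-b})$ balls of radius $\eps$, then $E_n(\Om)=O(n^{b/d})$.
\item[(ii)] For every convex body $W\supset\Om$ with $|W\setminus\Om|>0$,
\[\max\{d-1,\ \delta_r(\Om),\ \delta_r(W\setminus\Om)\}=\beta_r(\Om).\]
\item[(iii)] If the translates of $\Om$ by a lattice tile $\R^d$ up to null sets, then $\max\{d-1,\delta_r(\Om)\}=\beta_r(\Om)$.
\end{itemize}
\end{theo}

\begin{proof}
(i) This is Proposition~\ref{p:dir} with Remark~\ref{r:box}.

(ii) The numbers $m(T)$ for $\Om$ and for $W\setminus\Om$ agree unless $3T$ meets $\partial W$. So $\beta_r(W\setminus\Om)=\beta_r(\Om)$, and (i) gives one inequality. If $\sigma$ exceeds the left side, then $\Gamma(L)=O(L^\sigma)$ by Lemma~\ref{l:leg} and \eqref{eq:gam}. Proposition~\ref{p:conv} gives $\beta_r(\Om)\le\sigma$.

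(iii) Let $\mathcal L$ be the lattice. Choose an integer $k\ge2$ and a closed fundamental parallelepiped $W\supset\Om$ of $k\mathcal L$. Take one translate of $\Om$ for each nonzero class in $\mathcal L/k\mathcal L$, cut it along the grid $W+k\mathcal L$, and move the pieces into $W$ by $k\mathcal L$. Up to null sets, the pieces partition $W\setminus\Om$.

After dilation by $L$, this cutting costs only $O(L^{d-1})$. Indeed, in each of the boundedly many grid cells involved, keep the points of a minimizer that are interior to the cell. Add a $1$-net of the inner boundary layer of width $2$. As in Lemma~\ref{l:loc}(ii), distances do not increase in the rest of the cell, and the layer has volume $O(L^{d-1})$. Hence
\[G(L(W\setminus\Om))\le(k^d-1)G(L\Om)+O(L^{d-1}).\]
Since $|W|=k^d|\Om|$, we get $\Gamma(L)\le k^dH(L\Om)+O(L^{d-1})$. We conclude as in (ii).
\end{proof}

\section{Quantization for a condensation measure associated with an absolutely continuous distribution}\label{s:cond}

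In this section we make three assumptions.
\begin{itemize}
\item[(A1)] The measure $\nu$ has a density that lies between two positive constants on a bounded open set $O$ and vanishes elsewhere.
\item[(A2)] There is a bounded open set $U$ that meets $K_\emptyset$, such that $O,S_1U,\dots,S_NU$ are pairwise disjoint subsets of $U$.
\item[(A3)] $\ubd\partial O<D$ and $\delta_r(\nu)<D$.
\end{itemize}
The SSC implies (A2), with $U$ a small neighbourhood of $K$. If $\nu$ is uniform on $O$, the second inequality in (A3) follows from the first, by Theorem~\ref{t:berry}(i).

The measure $\mu=p_0\sum_\omega p_\omega\,\nu\circ S_\omega^{-1}$ is absolutely continuous and is carried by $U$. Its density may be unbounded. By H\"older's inequality,
\[\sum_{j=1}^Nw_j^q\le\Big(\sum_{j=1}^Np_j\Big)^q\Big(\sum_{j=1}^Ns_j^d\Big)^{1-q}<1,\]
so $0<\theta<q$ and $0<D<d$. By disjointness,
\begin{equation}\label{eq:Z}
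Z(t\mu)=Z(tp_0\nu)+\sum_jZ(tw_j\mu),\qquad Q_r(\mu)=p_0Q_r(\nu)\Big(1-\sum_jw_j^q\Big)^{-1/q}.
\end{equation}

\subsection{Essential lemmas and propositions}

Let $m$ be a finite measure carried by a bounded open set $U'$, and write $s(x)=\rho(x,\R^d\setminus U')$. Define the boundary layer and its cost by
\[\Lay(m,U')=\{x\in U':\ s(x)^rm(B(x,s(x)/4))\le C_0\},\qquad G_\partial(m,U')=G\big(m|_{\Lay(m,U')}\big).\]
For a similitude $S$ of ratio $s$ we have $G_\partial(m\circ S^{-1},SU')=G_\partial(s^rm,U')$. If $m''\le m$ is carried by an open set $U''\subset U'$, then
\begin{equation}\label{eq:lay}
\Lay(m,U')\cap U''\subset\Lay(m'',U'').
\end{equation}

\begin{lemma}\label{l:cut}
Let $m_1,\dots,m_k$ be carried by disjoint bounded open sets $U_1,\dots,U_k$. Then
\[0\le\sum_iG(m_i)-G\Big(\sum_im_i\Big)\le\sum_iG_\partial(m_i,U_i).\]
\end{lemma}

\begin{proof}
The first inequality is subadditivity. Let $\alpha$ be a minimizer for $\sum_im_i$. By Lemma~\ref{l:loc}(i), the points of $\alpha$ nearest to any $x\in U_i\setminus\Lay(m_i,U_i)$ lie in $U_i$. Hence
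\[G(m_i)\le G_\partial(m_i,U_i)+\card(\alpha\cap U_i)+\int\rho(x,\alpha)^r\,dm_i.\]
Now sum over $i$.
\end{proof}

Put $\Delta(t)=G(tp_0\nu)+\sum_jG(tw_j\mu)-G(t\mu)\ge0$.

\begin{lemma}\label{l:def}
There is $\theta'\in(0,\theta)$ such that $G_\partial(t\nu,O)$, $G_\partial(t\mu,U)$ and $\Delta(t)$ are all $O(t^{\theta'})$ as $t\to\infty$. Under the SSC, $\Delta(t)=0$ for large $t$.
\end{lemma}

\begin{proof}
Since $U$ meets $K_\emptyset$, some word $\zeta$ of length $k\ge1$ satisfies $S_\zeta\overline U\subset U$. Choose $\theta'<\theta$ so close to $\theta$ that
\[(d+r)\theta'>\ubd\partial O,\qquad\sum_{|\omega|=k,\ \omega\ne\zeta}w_\omega^{\theta'}<1.\]
By (A1), the set $\Lay(t\nu,O)$ lies within $Ct^{-1/(d+r)}$ of $\partial O$. It is covered by $O(t^{\theta'})$ balls of that radius, and each costs $O(1)$. So $G_\partial(t\nu,O)=O(t^{\theta'})$.

The compact set $S_\zeta K$ lies in $K\cap U$, and $\inf_{x\in K}\mu(B(x,s))>0$ for each $s>0$. So $S_\zeta K$ misses $\Lay(t\mu,U)$ for large $t$. Restrict the identity
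\[\mu=\sum_{|\omega|=k}p_\omega\,\mu\circ S_\omega^{-1}+p_0\sum_{|\omega|<k}p_\omega\,\nu\circ S_\omega^{-1}\]
to this layer. By \eqref{eq:lay} and subadditivity, for large $t$,
\[G_\partial(t\mu,U)\le\sum_{|\omega|=k,\ \omega\ne\zeta}G_\partial(tw_\omega\mu,U)+Ct^{\theta'}.\]
Also, $G_\partial(t\mu,U)\le G(t\mu)$ is bounded on bounded intervals. Induction over geometrically growing intervals gives $G_\partial(t\mu,U)=O(t^{\theta'})$. Lemma~\ref{l:cut}, applied to $O,S_1U,\dots,S_NU$, then bounds $\Delta$.

Under the SSC, apply Lemma~\ref{l:cut} to disjoint neighbourhoods of $\overline O,S_1K,\dots,S_NK$. By the same compactness argument, the layers miss these supports for large $t$.
\end{proof}

\begin{prop}\label{p:ren}
As $t\to\infty$, we have $H(t\mu)=t^\theta(\Psi(\log t)+o(1))$. The function $\Psi$ is constant in the non-arithmetic case. It is continuous with period $h$ in the arithmetic case.
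\end{prop}

\begin{proof}
Let $y(u)=e^{-\theta u}(H(e^u\mu)-1)$. It is continuous, because $G(t\mu)$ is concave in $t$. For small $t$ we have $G(t\mu)=1+tV_{1,r}(\mu)$, so $y(u)=O(e^{(q-\theta)u})$ as $u\to-\infty$. By \eqref{eq:Z}, the function $z$ of Lemma~\ref{l:ren} is
\[z(u)=e^{-\theta u}\big(H(e^up_0\nu)-\Delta(e^u)+N-1\big).\]
It decays exponentially at $-\infty$, because $y$ does. It decays exponentially at $+\infty$ by (A3) and Lemmas~\ref{l:leg} and~\ref{l:def}. Lemma~\ref{l:ren} gives the assertion, with $\Psi=\bar\tau^{-1}\int z$ or $\Psi(u)=\frac h{\bar\tau}\sum_kz(u+kh)$.
\end{proof}

\subsection{Asymptotics for the $n$th quantization error}

\begin{theo}\label{t:two}
Assume \textup{(A1)--(A3)}. Then, as $n\to\infty$,
\begin{equation}\label{eq:two}
V_{n,r}(\mu)=Q_r(\mu)\,n^{-r/d}\Big(1+n^{D/d-1}\big(\psi(\log n)+o(1)\big)\Big),\qquad D=\frac{(d+r)\kappa_r}{r+\kappa_r}.
\end{equation}
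In the non-arithmetic case $\psi$ is constant. In the arithmetic case with span $h$, it is continuous and has period $qh$.
\end{theo}

\begin{proof}
Let $P'=\sum_jp_j\,\mu\circ S_j^{-1}$. Then
\[0\le G(tp_0\nu)+G(tP')-G(t\mu)\le\Delta(t)=o(t^\theta).\]
By Proposition~\ref{p:ren}, Lemma~\ref{l:inv} applies. Write $t_n=an^{1/q}$, where $a=d/(rQ_r(\mu))$. Since $\theta/q=D/d$, we obtain \eqref{eq:two} with
\[\psi(x)=\tfrac rd\,a^\theta\,\Psi(x/q+\log a).\qedhere\]
\end{proof}

\begin{theo}\label{t:osc}
In addition to \textup{(A1)--(A3)}, assume that the system is arithmetic, that it satisfies the SSC, and that $2D>d+\delta_r(\nu)$. Then $\psi$ fails to be differentiable at some point. In particular, it is not constant.

The inequality $2D>d+\delta_r(\nu)$ holds if $d=1$ and $\nu$ is uniform on an interval. It also holds if $\nu$ is uniform on a Lipschitz domain and $D>d-\frac12$.
\end{theo}

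\begin{proof}
Let $k_\mu(t)$ be the largest cardinality of a minimizer for $t\mu$, and define $k_\nu$ likewise. Locally, $G(t\mu)$ is the minimum of finitely many of the affine functions $tV_{n,r}(\mu)+n$. Hence
\[k_\mu(t)=G(t\mu)-t\,\partial_t^+G(t\mu),\]
and $k_\mu$ is an unbounded, nondecreasing step function. Similarly, $x_\mu(t)=Z(t\mu)-t\,\partial_tZ(t\mu)$. By Lemma~\ref{l:def}, there is $t_*>1$ such that
\begin{equation}\label{eq:k}
k_\mu(t)=k_\nu(p_0t)+\sum_jk_\mu(w_jt)\qquad(t>t_*).
\end{equation}
By \eqref{eq:Z}, the functions $x_\mu,x_\nu$ satisfy the same identity. By Lemma~\ref{l:leg} and the hypothesis, $k_\nu(t)-x_\nu(t)=O(t^{\theta-\eps})$ for some $\eps>0$. So Lemma~\ref{l:ren}(ii) applies to
\[y_1(u)=e^{-\theta u}\big(k_\mu(e^u)-x_\mu(e^u)\big)\mathbf 1_{\{u\ge0\}}.\]
Thus $y_1(\cdot+ih)$ converges locally uniformly, as the integer $i$ tends to infinity, to a function $\Phi$. This limit has one-sided limits everywhere.

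Choose a jump point $e^{u_0}>t_*$ of $k_\mu$. All jumps in \eqref{eq:k} are nonnegative integers. By induction, the jump of $k_\mu$ at $e^{u_0+ih}$ is at least $\card\{\omega:w_\omega=e^{-ih}\}$. So the jump of $y_1$ at $u_0+ih$ is at least $e^{-\theta u_0}a_i$. Since $a_i\to h/\bar\tau>0$, the function $\Phi$ jumps at $u_0$.

For $u>0$, the right derivative of $e^{-u}H(e^u\mu)$ is $-e^{(\theta-1)u}y_1(u)$. Integrate from $u_0+ih$ to $u+ih$, multiply by $e^{(1-\theta)ih}$, and let $i\to\infty$. This gives
\[e^{(\theta-1)u}\Psi(u)-e^{(\theta-1)u_0}\Psi(u_0)=-\int_{u_0}^ue^{(\theta-1)v}\Phi(v)\,dv.\]
Hence $\Psi$ has different one-sided derivatives at $u_0$.

Finally, on an interval the midpoints of $n$ equal subintervals are optimal. So $E_n(\nu)=0$ and $\delta_r(\nu)=-1$. For a Lipschitz domain, $\delta_r(\nu)\le d-1$ by Theorem~\ref{t:berry}(i).
\end{proof}

The system \eqref{eq:ex} satisfies the SSC, and it has $w_1=w_2=\frac1{75}$ and $Q_2(\nu)=\frac1{300}$. So the two theorems and \eqref{eq:Z} give the following.

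\begin{cor}
For the system \eqref{eq:ex},
\[n^2V_{n,2}(\mu)=\frac1{12(75^{1/3}-2)^3}\Big(1+n^{\frac{\log8}{\log75}-1}\big(\psi(\log n)+o(1)\big)\Big),\]
where $\psi$ is continuous, not constant, and has period $\frac13\log75$.
\end{cor}

\section{Quantization for domains with a self-similar boundary}\label{s:dom}

Theorem~\ref{t:two} alone does not show that $\psi$ is nonzero. For uniform distributions we can combine it with Proposition~\ref{p:conv}. The \emph{mean} of $\psi$ is its average over a period, or its value if it is constant.

\begin{theo}\label{t:pos}
Let $U\subset\R^d$ be a bounded open convex set that contains the pairwise disjoint sets $S_1U,\dots,S_NU$. Suppose that $\sum_js_j^D=1$ with $d-1<D<d$. Let $O,O'$ be disjoint nonempty open subsets of $U\setminus\bigcup_jS_jU$ that fill it up to a null set, and whose boundaries have upper box dimension less than $D$. Put
\[\Om=\bigcup_\omega S_\omega O,\qquad\Om'=\bigcup_\omega S_\omega O'.\]
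Then the uniform distributions on $\Om$ and $\Om'$ both satisfy \eqref{eq:two}, and at least one of the two functions $\psi$ has positive mean.
\end{theo}

\begin{proof}
Both distributions are condensation measures with $p_j=s_j^d$ for $j\ge1$. So $w_j=s_j^{d+r}$, and the two meanings of $D$ agree. The set $K_\emptyset\subset\overline U$ has Hausdorff dimension $D>d-1$, so it meets $U$. Thus (A1)--(A3) hold. By Proposition~\ref{p:ren},
\[H(L\Om)=L^D(\Theta(\log L)+o(1)),\qquad H(L\Om')=L^D(\Theta'(\log L)+o(1)).\]
Here $\Theta$ and $\Theta'$ are constant or have a common period. They agree with the corresponding functions $\psi$ up to positive factors and affine changes of variable.

Take $W=\overline U$, so that $W\setminus\Om=\Om'$ up to a null set. We claim that
\[c\eps^{-D}\le\mathcal N(\eps)\le C\eps^{-D}\]
for small $\eps$. The words at which $s_\omega$ first drops below $x$ number between $cx^{-D}$ and $Cx^{-D}$, and there are at most $Cx^{-D}$ words with $s_\omega\ge x$. Choose $b$ with $\ubd\partial O<b<D$. Then $\partial\Om$ is covered by
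\[C\eps^{-D}+C\sum_{s_\omega\ge\eps}(s_\omega/\eps)^b\le C\eps^{-D}\]
balls of radius $\eps$. This gives the upper bound.

For the lower bound, let $O$ and $O'$ each contain a ball of radius $\eps_0$. Sliding a ball from $O$ to $O'$, we find a ball in $U$, of any prescribed radius at most $\eps_0$, exactly half of which lies in $\Om$. Also $\Om\cap S_\omega U=S_\omega\Om$. So each $S_\omega U$ with $s_\omega\ge\eps/\eps_0$ contains a half-filled ball of radius $\eps$. At least $c\eps^{-D}$ of these sets are pairwise disjoint, and the claim follows.

Since $D>d-1$, inequality \eqref{eq:rec} with a large fixed $\lambda$ gives $\Gamma(L)\ge cL^D$ for all large $L$. By \eqref{eq:gam},
\begin{equation}\label{eq:sum}
\Theta+\Theta'\ge c>0,
\end{equation}
which proves the theorem.
\end{proof}

Let $U\subset\mathbb C$ be the open triangle with vertices $0,1,z$, obtuse at $z$. Put $a=|z|$ and $b=|1-z|$, so that $a^2+b^2<1<a+b$. The maps
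\[T_1(x)=z\bar x,\qquad T_2(x)=z+(1-z)\bar x\]
send $U$ onto two disjoint subtriangles. Between them lies the open triangle $O$ with vertices $a^2$, $1-b^2$, $z$. Let $F$ be the union of the sets $T_\omega O$ over all words of even length. Attach a copy of $F$ outwards to each side of a unit equilateral triangle, and call the union $\Om_z$. For $a=b=3^{-1/2}$ this is the Koch snowflake, up to a null set.

\begin{cor}
Let $D\in(1,2)$ solve $a^D+b^D=1$. For every $r>0$,
\[E_n(\Om_z)=n^{D/2}\big(\psi(\log n)+o(1)\big).\]
If $\log a/\log b$ is irrational, then $\psi$ is a positive constant. Otherwise $\psi$ is continuous and periodic, with positive mean.
\end{cor}

\begin{proof}
Apply Theorem~\ref{t:pos} to the four maps $T_iT_j$, with $O'=T_1O\cup T_2O$. This system is arithmetic exactly when $\log a/\log b$ is rational. We have $\Om=F$ and $\Om'=T_1F\cup T_2F$. By subadditivity,
\[\Theta'(x)\le a^D\Theta(x+\log a)+b^D\Theta(x+\log b).\]
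So the mean of $\Theta'$ is at most the mean of $\Theta$. By \eqref{eq:sum}, the mean of $\Theta$ is positive.

The four parts of $\Om_z$ are carried by disjoint open triangles. The layer cost of each copy of $F$ is $o(L^D)$, by Lemma~\ref{l:def}. For the central triangle, the layer cost and $H$ are both $O(L)$. By Lemma~\ref{l:cut}, $G$ is therefore additive over the four parts up to $o(L^D)$, and
\[H(L\Om_z)=3H(LF)+o(L^D).\]
Lemma~\ref{l:inv}, with $\nu$ uniform on the central triangle, completes the proof.
\end{proof}

\begin{remark}
We have not decided whether $\psi$ is non-constant for the Koch snowflake, or for strongly separated arithmetic systems with $\nu$ uniform on a cube, $d\ge2$ and $d-1<D\le d-\frac12$. Nor have we decided whether $\psi$ can vanish identically under (A1)--(A3).
\end{remark}

\end{document}
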